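# INTRACTABILITY OF SPARSE INTERPOLATION AND APPROXIMATION OVER GF(2) FROM ARBITRARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Through any $M$ labeled points of $\{0,1\}^n$ there passes a polynomial over $GF(2)$ with at most $M$ monomials, and some constant is correct on half of the points. It is shown that, unless P = NP, an efficient algorithm cannot do substantially better, even when a very sparse polynomial fits all the points. For every $\delta>0$, it is NP-hard to distinguish samples which are interpolated by a polynomial with $M^\delta$ monomials from samples on which every polynomial with $M^{1-\delta}$ monomials is correct at only a fraction $\frac12+o(1)$ of the points. This holds with $n\le M^\delta$, and the same gap in sparsity holds for exact interpolation over every field. It is then shown that, unless NP = RP, sparse polynomials cannot be learned from random examples, even weakly, by any polynomial-time algorithm which outputs a polynomial, regardless of the number of monomials it uses. The latter result extends to hypotheses which are symmetric or threshold functions of terms, or decision lists of polynomials.

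**Key words.** Interpolation of sparse polynomials; hardness of approximation; proper learning; graph coloring; multiparty communication.

**AMS(MOS) subject classifications.** 41A05, 68Q17, 68Q32, 94B35.

**Abbreviated title.** Intractability of sparse interpolation.

## I. INTRODUCTION

Every function $f:\{0,1\}^n\to\{0,1\}$ is a sum over $GF(2)$ of a unique set of monomials, and $f$ is called *$t$-sparse* if this set has at most $t$ members. A *sample* is a set $R$ of pairs $(\mathbf v;y)\in\{0,1\}^n\times\{0,1\}$ with distinct points $\mathbf v$. We say that $f$ *passes through* $R$ if $f(\mathbf v)=y$ for each such pair.

Roth and Benedek [19] showed how to recover a $t$-sparse function, exactly or approximately, from its values at points chosen by the algorithm. For points which are prescribed, they proved that deciding whether a $t$-sparse function passes through $R$ is NP-complete for every fixed $t>1$ (see also Fischer and Simon [12]).

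That theorem concerns algorithms which must use at most $t$ monomials and fit every point. A learner needs neither. An algorithm which always found an interpolating polynomial with $(nt)^{100}|R|^{0.99}$ monomials would already learn sparse polynomials from random examples under every distribution [5]. This leads to the following question. Given a sample of a $t$-sparse function, can one efficiently find *any* polynomial which is appreciably smaller than the sample and agrees with it appreciably better than a coin toss? We show that the answer is negative unless P = NP.

In Section II we record what can be done efficiently and collect the known results that we use. In Section III we associate a sample with a graph. If the graph has a small chromatic number, a very sparse polynomial passes through the sample. If it has no large independent set or clique, the sample is nearly uncorrelated with all sparse polynomials.

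In Section IV we prove the main result (Theorem 4.1). For every $\delta>0$, it is NP-hard to tell whether an $|R|^\delta$-sparse function passes through $R$, or every $|R|^{1-\delta}$-sparse function errs at almost half of the points. Neither the exponent $1$ nor the fraction $\frac12$ can be improved. In Section V we turn to learning, and show that sparse polynomials are learnable by polynomials in polynomial time if and only if NP = RP (Theorem 5.1). The same holds for weak learning and for considerably wider classes of hypotheses.

Sparse polynomials are efficiently learnable when the learner may also ask queries; see Schapire and Sellie [20] and Bshouty [6]. From examples alone, Hellerstein and Servedio [16] learn them in time $n^{O(\sqrt{n\log t})}$. Daniely and Vardi [8] rule out polynomial-time learning with arbitrary hypotheses, but under an average-case assumption on local pseudorandom generators. The worst-case results of [3] and [13] concern hypotheses of bounded degree. To our knowledge, NP-hardness of sparse interpolation was not previously known within any polynomial factor.

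The closest earlier work is on DNF expressions. Pitt and Valiant [17] related their learnability to graph coloring, and Alekhnovich et al. [1] proved that it is NP-hard to learn DNF by DNF of any polynomial size. Nearly linear gaps for related consistency problems appear in [7]. The arguments for DNF use the fact that each term of a correct expression must reject every negative point by itself. This fails over $GF(2)$, where monomials may cancel one another. We work instead with pairs of points which differ in one coordinate, arranged so that the pairs separated by *any* monomial form an independent set.

To amplify the resulting gap, we fix part of the input at random and then apply a multiparty communication bound to the simplified hypothesis. This method is taken from the circuit lower bounds of Håstad and Goldmann [15] and of Razborov and Wigderson [18].

## II. BACKGROUND AND BASIC RESULTS

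A *term* is a product of distinct variables, each possibly complemented, and a *monomial* is a term without complemented variables. The empty product is $1$. Sums of terms are over $GF(2)$ unless stated otherwise, and logarithms are to base $2$. The *correlation* of a Boolean function $h$ with a sample $R$ is

$$\mathrm{cor}(h,R)\triangleq\frac1{|R|}\sum_{(\mathbf v;y)\in R}(-1)^{h(\mathbf v)+y}.$$

Thus $h$ is correct at a fraction $\frac12+\frac12\,\mathrm{cor}(h,R)$ of the points.

The first two lemmas show the limits of any hardness result.

**Lemma 2.1.** *An $|R|$-sparse function passing through a given sample $R$ can be found in polynomial time.*

**Proof.** For each point $\mathbf v$ of $R$, take the monomial $\prod_{i:\,v_i=1}x_i$. When the points are listed by increasing Hamming weight, the matrix of values of these monomials at these points is triangular with unit diagonal. It remains to solve the linear system. □

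The next lemma follows the ideas of Blum and Singh [4] and of Ehrenfeucht and Haussler [10].

**Lemma 2.2.** *Let $t$ be fixed. Given a sample of a $t$-sparse function, a $(2n+1)^t$-sparse function passing through it can be found in polynomial time.*

**Proof.** We use the weaker promise that some polynomial passing through $R$ has at most $t$ monomials which are non-constant on the points of $R$. This promise is inherited by subsets of $R$.

If all labels are equal, return a constant. Otherwise, report failure if $t=0$. If $t>0$, go over the variables $x_i$ which are non-constant on $R$, and recurse with parameter $t-1$ on the points where $x_i=0$. At the first success, with output $p_0$, recurse with parameter $t$ on the points where $x_i=1$, obtaining $p_1$. Return $(1+x_i)p_0+x_ip_1$. Report failure if $p_0$ or $p_1$ is not found.

Every returned polynomial passes through its sample. Under the promise, if the labels are not all equal, some monomial is non-constant on $R$. It contains a variable $x_i$ which is non-constant on $R$, and it vanishes where $x_i=0$. By induction, the procedure therefore succeeds.

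With $n$ non-constant variables, the size of the output satisfies $S(n,t)\le2S(n-1,t-1)+S(n-1,t)$, where $S(0,t)=S(n,0)=1$. Hence $S(n,t)\le(2n+1)^t$. The number of calls satisfies $C(n,t)\le1+nC(n-1,t-1)+C(n-1,t)$, and so is $O(n^{2t})$. □

For a graph $G$, let $\chi(G)$, $\alpha(G)$ and $\omega(G)$ denote its chromatic number, independence number and clique number. Our source of hardness is the gap obtained by Feige and Kilian, whose reduction was made deterministic by Zuckerman.

**Theorem 2.1.** [11][22]. *For every $\beta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^\beta$ from those with $\alpha(G)\le N^\beta$.*

Call $G$ *$k$-Ramsey* if $\alpha(G)\le k$ and $\omega(G)\le k$. The bound on cliques will be needed only to handle complemented variables.

**Lemma 2.3.** *Fix $0<\beta<\frac12$ and $N_0$. Given a graph with $N\ge N_0$ vertices, none of them isolated, it is NP-hard to distinguish the case where it is $k$-colorable from the case where it is $k$-Ramsey, for $k=\lfloor N^\beta\rfloor$.*

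**Proof.** Fix one graph of each kind. A long path is of the first kind. A large random graph is of the second kind with high probability, since its cliques and independent sets have logarithmic size.

Take an instance of Theorem 2.1 with exponent $\beta/2$. Instances of bounded size are solved directly and mapped to one of the fixed graphs. To any other instance, add a vertex adjacent to all vertices. The resulting graph $G$ has no isolated vertex, and satisfies $\chi(G)\le k$ in the first case and $\alpha(G)\le k$ in the second.

The Lovász number of the complement of $G$ lies between $\omega(G)$ and $\chi(G)$, and can be computed to within $\frac14$ in polynomial time [14]. If the computed value exceeds $k+\frac12$, then $G$ is not $k$-colorable, and we output the fixed graph of the second kind. Otherwise $\omega(G)\le k$, and we output $G$. □

For an $r\times m$ binary matrix $B=[b_{j,l}]$, the *generalized inner product* is

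$$\mathrm{GIP}(B)\triangleq\sum_{l=1}^m\prod_{j=1}^r b_{j,l}\pmod 2.$$

The following estimate is due to Babai, Nisan and Szegedy. We include its short proof.

**Lemma 2.4.** [2]. *Let $B$ be uniformly distributed. For $1\le j\le r$, let $\psi_j(B)\in[-1,1]$ be a function which does not depend on the $j$-th row of $B$. Then*

$$\Big|\,\mathbf E\,(-1)^{\mathrm{GIP}(B)}\prod_{j=1}^r\psi_j(B)\Big|\le e^{-2m/4^r}.$$

**Proof.** Let $B^0$ and $B^1$ be independent copies of $B$. For $\sigma\in\{0,1\}^r$, let $B^\sigma$ be the matrix whose $j$-th row is taken from $B^{\sigma_j}$. We claim that, for every real function $F$,

$$\Big|\,\mathbf E\,F\prod_j\psi_j\Big|^{2^r}\le\mathbf E\prod_{\sigma\in\{0,1\}^r}F(B^\sigma).\tag{1}$$

For $r=1$, the function $\psi_1$ is constant and the right-hand side is $(\mathbf EF)^2$. For $r>1$, write $B=(A,\mathbf b)$, where $\mathbf b$ is the last row, and let $\mathbf b'$ be an independent copy of $\mathbf b$. Since $\psi_r$ depends only on $A$, the Cauchy–Schwarz inequality gives

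$$\Big|\,\mathbf E\,F\prod_j\psi_j\Big|^2\le\mathbf E_{\mathbf b,\mathbf b'}\,\mathbf E_A\;F(A,\mathbf b)F(A,\mathbf b')\prod_{j<r}\psi_j(A,\mathbf b)\psi_j(A,\mathbf b').$$

Raise this to the power $2^{r-1}$, use Jensen's inequality, and apply the induction hypothesis for each pair $\mathbf b,\mathbf b'$. This proves (1).

Now $\sum_\sigma\mathrm{GIP}(B^\sigma)=\mathrm{GIP}(B^0+B^1)$ over $GF(2)$. Hence, for $F=(-1)^{\mathrm{GIP}}$, the right-hand side of (1) equals $(1-2^{1-r})^m\le e^{-2m/2^r}$. □

## III. THE SAMPLE ASSOCIATED WITH A GRAPH

Throughout this section, $G$ is a graph on a set $V$ of $N$ vertices, none of them isolated, and $k\ge3$. Let $H$ be the Cartesian product of $G$ with the complete graph on $k$ vertices. Its vertex set is $W\triangleq V\times\mathbb Z_k$. Two vertices $(u,i)$ and $(u',i')$ are adjacent if $u=u'$ and $i\ne i'$, or if $i=i'$ and $uu'$ is an edge of $G$.

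For $w\in W$ and $b\in\{0,1\}$, define the vector $\mathbf e(w,b)\in\{0,1\}^W$ by

$$\mathbf e(w,b)_z\triangleq\begin{cases}b&\text{if } z=w,\\ 0&\text{if } z\text{ is adjacent to }w\text{ in }H,\\ 1&\text{otherwise.}\end{cases}$$

We regard this vector as an encoding of the bit $b$, stored at the location $w$.

The vector determines both $w=(u,i)$ and $b$. Indeed, it has at least two zeros in $\{u\}\times\mathbb Z_k$, and at most one in $\{u'\}\times\mathbb Z_k$ for every $u'\ne u$. This identifies $u$. The zero at $(u',i)$, for a neighbor $u'$ of $u$, then identifies $i$.

Given positive integers $r$ and $m$, take $n\triangleq rmkN$ variables, arranged in blocks $\mathbf x^{j,l}\in\{0,1\}^W$, where $1\le j\le r$ and $1\le l\le m$. For $\mathbf w=[w_1\,w_2\ldots w_r]\in W^r$ and $B\in\{0,1\}^{r\times m}$, let $\mathbf v(\mathbf w,B)$ be the point whose block $(j,l)$ equals $\mathbf e(w_j,b_{j,l})$. Define

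$$R(G,k,r,m)\triangleq\Big\{\big(\mathbf v(\mathbf w,B)\,;\ \mathrm{GIP}(B)\big)\ \Big|\ \mathbf w\in W^r,\ B\in\{0,1\}^{r\times m}\Big\}.$$

The points are distinct, so this is a sample of size

$$|R(G,k,r,m)|=(kN2^m)^r.\tag{2}$$

We shall bound the correlation of this sample with functions of the form $\Phi(T_1,\ldots,T_s)$, where the $T_i$ are terms. Say that $\Phi:\{0,1\}^s\to\{0,1\}$ is *$(r,q,\epsilon)$-simple* if, for every partition of its arguments among $r$ players, there is a protocol of the following kind. Each player sees only his own arguments and a public random string. The players write at most $q$ bits in total on a common board. The board and the random string determine an output, and on every input this output equals the value of $\Phi$ with probability at least $1-\epsilon$.

For example, addition over $GF(2)$ is $(r,r,0)$-simple, since each player can announce the sum of his arguments.

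**Theorem 3.1.** *Let $R=R(G,k,r,m)$.*

*(i) If $G$ is $k$-colorable, then an $(mk^r)$-sparse function passes through $R$.*

*(ii) If $G$ is $k$-Ramsey, and $h=\Phi(T_1,\ldots,T_s)$ for terms $T_i$ and an $(r,q,\epsilon)$-simple function $\Phi$, then*

$$|\mathrm{cor}(h,R)|\le s\Big(\frac{2mk}{N}\Big)^r+2^qe^{-2m/4^r}+2\epsilon.\tag{3}$$

The proof uses three lemmas. The first shows that a coloring lets $k$ monomials retrieve the stored bit from any location.

**Lemma 3.1.** *If $G$ is $k$-colorable, there is a sum $\phi$ of $k$ monomials such that $\phi(\mathbf e(w,b))=b$ for all $w$ and $b$. This identity holds over every field.*

**Proof.** Let $c:V\to\mathbb Z_k$ be a proper coloring. Partition $W$ into the sets

$$A_a\triangleq\{(u,i)\mid c(u)+i=a\},\qquad a\in\mathbb Z_k.$$

Each $A_a$ is independent in $H$. Moreover, every vertex $(u,i)\notin A_a$ has a neighbor in $A_a$, namely $(u,a-c(u))$. At the point $\mathbf e(w,b)$, the monomial $\prod_{z\in A_a}x_z$ therefore equals $b$ if $w\in A_a$, and equals $0$ otherwise. Take $\phi=\sum_a\prod_{z\in A_a}x_z$. □

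We say that a term $T$ in the variables of one block *reads* $w$ if $T(\mathbf e(w,0))\ne T(\mathbf e(w,1))$.

**Lemma 3.2.** *If $G$ is $k$-Ramsey, then every term reads at most a fraction $2k/N$ of the vertices of $H$.*

**Proof.** If $T$ reads $w$, then $T$ contains $x_w$ or $\overline x_w$, and all its other factors equal $1$ at $\mathbf e(w,b)$.

Suppose that $T$ reads two distinct vertices $w$ and $z$. If $T$ contains $x_z$, then $\mathbf e(w,b)_z=1$, so $z$ is not adjacent to $w$. If $T$ contains $\overline x_z$, then $z$ is adjacent to $w$. Thus the vertices read by $T$ split into an independent set and a clique, according to whether their variables appear uncomplemented or complemented.

An independent set of $H$ has at most $\alpha(G)$ vertices in each copy $V\times\{i\}$ of $G$, so $\alpha(H)\le k^2$. Vertices which differ in both coordinates are not adjacent, so a clique of $H$ lies in one set $V\times\{i\}$ or in one set $\{u\}\times\mathbb Z_k$. Hence $\omega(H)\le k$. The term therefore reads at most $k^2+k\le2k^2$ of the $kN$ vertices. □

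A term $T$ in all $n$ variables factors as $\prod_{j,l}T_{j,l}(\mathbf x^{j,l})$. Given $\mathbf w$, call $T$ *active in row $j$* if $T_{j,l}$ reads $w_j$ for some $l$. Call $T$ *fully active* if it is active in all $r$ rows.

**Lemma 3.3.** *(i) If $T$ is not active in row $j$, then $T(\mathbf v(\mathbf w,B))$ does not depend on the $j$-th row of $B$.*

*(ii) If $G$ is $k$-Ramsey and $\mathbf w$ is uniform in $W^r$, then $T$ is fully active with probability at most $(2mk/N)^r$.*

**Proof.** The $j$-th row of $B$ enters only the factors $T_{j,l}(\mathbf e(w_j,b_{j,l}))$. Such a factor is constant unless $T_{j,l}$ reads $w_j$. This proves (i).

By Lemma 3.2 and a union bound over $l$, the term is active in row $j$ with probability at most $2mk/N$. This event depends only on $w_j$, so the $r$ events are independent. □

**Proof of Theorem 3.1.** (i) With $\phi$ as in Lemma 3.1, the polynomial

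$$f=\sum_{l=1}^m\prod_{j=1}^r\phi(\mathbf x^{j,l})\tag{4}$$

has at most $mk^r$ monomials and satisfies $f(\mathbf v(\mathbf w,B))=\mathrm{GIP}(B)$.

(ii) A uniform member of $R$ is obtained by choosing $\mathbf w$ and $B$ uniformly and independently. Call $\mathbf w$ *bad* if some $T_i$ is fully active. By Lemma 3.3(ii), this happens with probability at most $s(2mk/N)^r$, which accounts for the first summand in (3).

Fix a vector $\mathbf w$ which is not bad. Give each argument $T_i$ of $\Phi$ to a player $j$ such that $T_i$ is not active in row $j$. By Lemma 3.3(i), the input of player $j$ does not depend on the $j$-th row of $B$.

Fix the public random string in the protocol for this partition, and let $\pi(B)$ be the output. There are at most $2^q$ transcripts. A given transcript occurs if and only if each player's input is consistent with the bits that he writes in it. Its indicator is thus a product $\prod_j\psi_j(B)$, where $\psi_j$ takes values in $\{0,1\}$ and does not depend on row $j$. Since $\pi$ is determined by the transcript, Lemma 2.4 gives

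$$\big|\mathbf E_B(-1)^{\pi(B)+\mathrm{GIP}(B)}\big|\le2^qe^{-2m/4^r}.$$

For every $B$, the average of $(-1)^{\pi(B)}$ over the random string differs from $(-1)^{h(\mathbf v(\mathbf w,B))}$ by at most $2\epsilon$. Averaging over the random string, and then over $\mathbf w$, yields (3). □

## IV. APPROXIMATE INTERPOLATION IS INTRACTABLE

We now apply Theorem 3.1 to the graphs of Lemma 2.3. In each proof below, $r$ and $\beta$ are constants, $k=\lfloor N^\beta\rfloor$, and $N$ is sufficiently large.

**Theorem 4.1.** *For every $0<\delta<\frac12$ there is an $\eta>0$ such that, given a sample $R$ over $n\le|R|^\delta$ variables, it is NP-hard to distinguish between the following cases:*

*(a) some $|R|^\delta$-sparse function passes through $R$;*

*(b) every sum $h$ of at most $|R|^{1-\delta}$ terms satisfies $|\mathrm{cor}(h,R)|\le|R|^{-\eta}$.*

**Proof.** Set $r=\lceil2/\delta\rceil$, $\beta=\delta/10$ and $m=\lceil\beta\log N\rceil$, and map $G$ to $R=R(G,k,r,m)$. By (2),

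$$N^r\le|R|\le N^{(1+3\beta)r}.\tag{5}$$

The sample can therefore be written down in polynomial time, and $n\le N^2\le|R|^\delta$.

If $G$ is $k$-colorable, then (a) follows from Theorem 3.1(i), since $mk^r\le N^{2\beta r}\le|R|^\delta$.

Suppose that $G$ is $k$-Ramsey, and let $h$ be a sum of $s\le|R|^{1-\delta}$ terms. Apply (3) with $q=r$ and $\epsilon=0$. We have $2mk\le N^{2\beta}$ and, by (5), $s\le N^{(1+3\beta-\delta)r}$. Hence

$$s\Big(\frac{2mk}N\Big)^r\le N^{(5\beta-\delta)r}=N^{-\delta r/2}\le\frac1N.$$

Also $e^{-m}\le N^{-\beta}$. It follows that

$$|\mathrm{cor}(h,R)|\le N^{-1}+2^rN^{-2\beta/4^r}\le N^{-\beta/4^r}.$$

Since $|R|\le N^{2r}$, case (b) holds with $\eta=\beta/(2r4^r)$. □

**Remark 4.1.** Fix $c\ge1$ and $0<\delta<\frac12$, and apply the theorem with $\delta/(2c+1)$. Unless P = NP, no polynomial-time algorithm can turn every sample $R$ of a $t$-sparse function into a polynomial with $(nt)^c|R|^{1-\delta}$ monomials which is correct at a fraction $\frac12+\delta$ of the points. By Lemma 2.1, this is no longer true with $|R|$ in place of $|R|^{1-\delta}$. By Lemma 2.2, no fixed value of $t$ can give this conclusion for all $c$.

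For exact interpolation, the field plays no role.

**Theorem 4.2.** *Let $K$ be any field and let $0<\delta<\frac12$. Given a sample $R$ over $n\le|R|^\delta$ variables, it is NP-hard to distinguish the case where a polynomial over $K$ with at most $|R|^\delta$ monomials passes through $R$ from the case where no $K$-linear combination of at most $|R|^{1-\delta}$ terms does.*

**Proof.** Set $r=\lceil2/\delta\rceil$, $\beta=\delta/4$ and $R=R(G,k,r,1)$. Then $|R|=(2kN)^r$ and $n\le|R|^\delta$. The label of $\mathbf v(\mathbf w,B)$ is the product of the $r$ entries of $B$. If $G$ is $k$-colorable, the polynomial (4) passes through $R$ over $K$, and it has $k^r\le|R|^\delta$ monomials.

Suppose that $G$ is $k$-Ramsey and that a linear combination $h$ of $s$ terms passes through $R$. Writing $|B|$ for the number of ones in $B$, we have, for every $\mathbf w$,

$$\sum_B(-1)^{r-|B|}\,h(\mathbf v(\mathbf w,B))=1.$$

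By Lemma 3.3(i), a term which is not fully active contributes zero to this sum. So every $\mathbf w$ makes some term fully active, and Lemma 3.3(ii) gives

$$s\ge\Big(\frac N{2k}\Big)^r=\frac{|R|}{(2k)^{2r}}\ge\frac{|R|}{N^{3\beta r}}>|R|^{1-\delta}.\qquad\square$$

If the labels of $M$ points are chosen at random, a union bound shows that, with high probability, every sum of $s$ terms has correlation $O(\sqrt{ns/M})$ with them. With a randomized reduction, case (b) can be strengthened to a bound of this form, for all $s$ at once.

**Theorem 4.3.** *Under randomized polynomial-time reductions, Theorem 4.1 holds with (b) replaced by:*

*(b′) for every $s\ge1$, every sum $h$ of at most $s$ terms satisfies $|\mathrm{cor}(h,R)|\le\sqrt{s/|R|^{1-\delta}}$.*

**Proof.** Set $r=1+\lceil3/\delta\rceil$, $\beta=1/(2r)$, $m=\lceil\log^2N\rceil$ and $M=N^{r-1}$. Let $R$ consist of $M$ independent uniform members of $R^*=R(G,k,r,m)$. Each can be generated in polynomial time. They are distinct with probability $1-o(1)$, because $M^2=o(2^m)$.

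We have $16n\le N^3\le M^\delta$ and $mk^r\le N\le M^\delta$. In particular, (a) holds when $G$ is $k$-colorable.

Let $G$ be $k$-Ramsey. Since $(2mk)^r\le N$ and $2^re^{-2m/4^r}\le1/M$, inequality (3) gives $|\mathrm{cor}(h,R^*)|\le2s/M$ for every sum $h$ of at most $s$ terms. There are at most $(3^n+1)^s\le4^{ns}$ such sums. For each of them, Hoeffding's inequality gives

$$\mathrm{Prob}\Big[\,|\mathrm{cor}(h,R)-\mathrm{cor}(h,R^*)|>2\sqrt{ns/M}\,\Big]\le2e^{-2ns}.$$

The total probability of these events is at most $\sum_{s\ge1}2(4/e^2)^{ns}=o(1)$. If none occurs, then for $s\le M$,

$$|\mathrm{cor}(h,R)|\le\frac{2s}M+2\sqrt{\frac{ns}M}\le4\sqrt{\frac{ns}M}\le\sqrt{\frac s{M^{1-\delta}}}.$$

For $s>M$, the claimed bound exceeds $1$. □

## V. LEARNING FROM RANDOM EXAMPLES

A *weak learner* for sparse polynomials receives $n$, $t$ and independent examples $(\mathbf v;f(\mathbf v))$, where $f$ is an unknown $t$-sparse function and $\mathbf v$ follows an arbitrary unknown distribution. For some polynomial $p$, it must run in time $p(n,t)$ and output, with probability at least $\frac23$, a hypothesis whose error under that distribution is at most $\frac12-1/p(n,t)$.

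We allow the learner much more than polynomials. A *basic* hypothesis is one of the following:

1. a symmetric Boolean function of a list of terms;
2. the indicator that a given integer linear combination of terms is positive;
3. a decision list whose tests are sums of terms over $GF(2)$, so that the output is determined by the first sum which equals $1$, if any.

The first kind includes all polynomials over $GF(2)$. The third includes the AND and the OR of any number of them. An *admissible* hypothesis is an arbitrary Boolean circuit applied to at most $n^{1/4}$ basic hypotheses. All terms and coefficients are listed explicitly, with integers written in binary.

**Theorem 5.1.** *The following statements are equivalent:*

*(i) sparse polynomials over $GF(2)$ have a weak learner whose hypotheses are admissible;*

*(ii) under every distribution, $t$-sparse functions can be learned to error $\epsilon$, with $t$-sparse hypotheses, in time polynomial in $n$, $t$ and $1/\epsilon$;*

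*(iii) NP = RP.*

**Lemma 5.1.** *Fix $r$ and $c$. Every admissible hypothesis of description length at most $n^c$ has the form $\Phi(T_1,\ldots,T_s)$, where $s\le n^c$ and $\Phi$ is $(r,q,n^{-c-3/4})$-simple with $q=O(n^{1/4}\log^2n)$.*

**Proof.** Let the $T_i$ be the terms listed in the hypothesis. It suffices to evaluate each basic hypothesis with $O(\log^2n)$ bits and error probability at most $n^{-c-1}$.

For a symmetric function, each player announces how many of his terms equal $1$.

For an integer combination, each player holds a partial sum of $n^{O(1)}$ bits. A constant number of players holding $L$-bit integers can compare their sum with a threshold using $O(\log L)$ bits, with public randomness and error probability $1/100$ [21]. Take the majority of $O(\log n)$ runs.

For a decision list, consider the question whether the first $i$ tests all vanish. Choose a public random subset of these tests. Their sum over $GF(2)$ is a sum of terms, so it can be computed with $r$ bits. It is $0$ if all $i$ tests vanish, and otherwise it is $1$ with probability $\frac12$. Thus $O(\log n)$ repetitions answer the question with error probability at most $n^{-c-2}$. A binary search with $O(\log n)$ such questions locates the first nonzero test. □

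**Proof of Theorem 5.1.** Clearly (ii) implies (i). If NP = RP, a $t$-sparse function passing through a given sample can be found in randomized polynomial time whenever one exists. There are at most $2^{(n+1)t}$ such functions, so $O(nt/\epsilon)$ examples suffice for error $\epsilon$ [5]. Thus (iii) implies (ii).

Assume (i), and let $c$ be a positive integer with $p(n,n)\le n^c$ for large $n$. Set

$$r=12c+3,\qquad\beta=\frac1{8r},\qquad m=\lceil\sqrt N\,\rceil.$$

Given a graph $G$ as in Lemma 2.3, let $R=R(G,k,r,m)$. A random member of $R$ can be generated in polynomial time by choosing $\mathbf w$ and $B$.

Run the learner on such examples, with $t=n$, for at most $n^c$ steps. Reject if it does not output an admissible hypothesis $h$. Otherwise, estimate $\mathrm{cor}(h,R)$ from $n^{2c+1}$ fresh examples, and accept if the estimate exceeds $\frac32n^{-c}$. By Hoeffding's inequality, the estimate is within $\frac14n^{-c}$ of the true value with probability $1-o(1)$.

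If $G$ is $k$-colorable, the examples are labeled by a function with at most $mk^r\le mN^{1/8}\le n$ monomials. With probability at least $\frac23$, the learner then outputs an $h$ with $\mathrm{cor}(h,R)\ge2n^{-c}$. So we accept with probability at least $\frac23-o(1)$.

Suppose that $G$ is $k$-Ramsey. We have $2mk/N\le N^{-1/3}$ and $n\le N^{7/4}$. The number $q$ of Lemma 5.1 is therefore $O(N^{7/16}\log^2N)=o(m)$. By (3), every admissible hypothesis that the learner could output satisfies

$$|\mathrm{cor}(h,R)|\le n^cN^{-4c-1}+e^{-\Omega(\sqrt N)}+2n^{-c-3/4}<n^{-c}.$$

So we accept with probability $o(1)$.

By Lemma 2.3, NP $\subseteq$ BPP. Since satisfying assignments can then be found by self-reduction and checked, NP = RP. □

Two questions remain open. The first concerns fixed $t$, the setting of [19], where Lemma 2.2 gives an upper bound of $(2n+1)^t$ monomials. Our reductions need $t$ to grow with $n$ and give no matching lower bound. The second is whether a learner that outputs polynomials must produce $2^{n^{\Omega(1)}}$ monomials, under a standard worst-case assumption, when it is allowed correspondingly more time. Theorem 5.1 excludes every polynomial bound, but it does not reach the running time of [16].
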